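# Global convergence of an on-line learning model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the on-line learning process of Mendelson (2001). Its orbits were known to converge almost surely to the correct states under three restrictions: the correct states have positive measure, the learning step equals the diameter of the state space, and every student answers a fixed fraction of the questions correctly. Under a Lipschitz condition, on a sphere or a convex body, we remove all three. With an explicit schedule of steps and temperatures, the existence of one correct state implies almost sure convergence. If no correct state exists, or the teacher is noisy, the process converges in probability to the global minima of the error. Within a two-parameter family of schedules we determine exactly when convergence in probability is guaranteed.

**Key Words:** Supervised Learning, On-line Gibbs Learning, Markov Processes, Simulated Annealing

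# 1 Introduction

In supervised on-line learning a student $x$ is asked a random question $v$ and may change its state after a wrong answer. We consider 0-1 error functions, so that $\mathcal E(x,v)=1$ if the answer is wrong and $\mathcal E(x,v)=0$ otherwise. The global error $U(x)$ is the probability of a wrong answer, and $Q=\{U=0\}$ is the set of correct states. The question is whether a rule which reacts to single answers can minimize $U$.

Mendelson (2001) proposed such a rule as a variant of the on-line Gibbs algorithm of Kim and Sompolinsky (1996, 1998). It is governed by a learning step $\lambda$ and temperatures $T_n\to0$. His main result (Theorem 2.2 there) assumes a continuity condition and the *locality* condition $\sup U<1$, and it has two parts. First, the orbits almost surely enter every neighborhood of the set of local minima of $U$ infinitely often. Second, if $Q$ has positive measure and $\lambda$ is the diameter of the state space, they converge to $Q$ almost surely. He left open the removal of locality, the treatment of a noisy teacher, and a general theorem for decreasing steps.

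The second part rests on the possibility of jumping into $Q$ in one move. This is unavailable even for a Perceptron with uniformly distributed inputs, where $Q$ is a single point. We show that with decreasing steps and slow cooling the same process converges almost surely as soon as $Q\ne\emptyset$. The function $U$ need not be differentiable, and it may have infinitely many local minima accumulating at $Q$. When $Q$ is empty, we replace recurrence near the local minima by convergence in probability to the global minima. These results require a Lipschitz condition and a schedule which depends only on the dimension. We also prove a stronger form of Mendelson's theorem in its original generality, without locality.

Section 2 contains the model, the results and three examples. In Section 3 we construct a process which is trapped when the schedule is too fast. The convergence results are proved in Section 4 and compared with earlier work in Section 5. Section 6 lists what remains open.

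We use the following notation. The state space $(X,\rho,\mu)$ is a compact metric space with a probability measure of full support, and integrals over $X$ are taken with respect to $\mu$. The inputs form a probability space $(V,\nu)$, and $\mathcal E$ is jointly measurable. Put
$$C_x=\{v:\mathcal E(x,v)=0\},\qquad U(x)=1-\nu(C_x),\qquad U_*=\inf U .$$
The closed ball in $X$ of radius $r$ about $x$ is $B_r(x)$. If $B=B_r(x)$, then $2B=B_{2r}(x)$ and $g_B$ is the mean of $g$ on $B$. The indicator of $A$ is $\chi_A$, and $|\cdot|$ is the Euclidean norm. Convergence to a set means that the distance to it tends to $0$. The letter $C$ denotes positive constants which may change from line to line. They may depend on the fixed data, but not on time.

# 2 The model, the results and some examples

Given steps $\lambda_n>0$ and temperatures $T_n>0$, set
$$k_n(x,y)=\chi_{\{\rho(x,y)\le\lambda_n\}}\int_V\mathcal E(x,v)e^{-\mathcal E(y,v)/T_n}d\nu(v),\qquad c_n(x)=1-U(x)+\int k_n(x,y)\,d\mu(y).$$
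The learning process $(X_n)$ is the Markov process with transition probabilities
$$P_n(x,dy)=\frac{(1-U(x))\,\delta_x(dy)+k_n(x,y)\,\mu(dy)}{c_n(x)}. \tag{2.1}$$
This is the process of Mendelson (2001), equations (2.1) and (4.1), with the step allowed to vary as in his Section 3.

Write $\beta_n=e^{1/T_n}$. For $\rho(x,y)\le\lambda_n$ we have
$$k_n(x,y)=\frac{U(x)}{\beta_n}+\Big(1-\frac1{\beta_n}\Big)\nu(C_y\setminus C_x), \tag{2.2}$$
and therefore
$$\frac{U(x)}{\beta_n}\le k_n(x,y)\le U(x),\qquad k_n(x,y)-k_n(y,x)=U(x)-U(y). \tag{2.3}$$
In particular $0<c_n\le1$, so the process is well defined without locality, and $Q$ is absorbing.

**Assumption 2.1** *$X$ is a convex body in $\mathbb R^d$ with the Euclidean metric, or the sphere $S^d\subset\mathbb R^{d+1}$ with the geodesic metric, and $\mu$ is uniform. There is $L\ge1$ such that $\nu(C_x\Delta C_y)\le L\rho(x,y)$ for all $x,y$.*

Under this assumption $U$ is $L$-Lipschitz. For $\alpha,\gamma>0$ consider the schedule
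$$\lambda_n=n^{-\alpha},\qquad T_n=\frac1{\gamma\log\log(n+2)},\qquad\text{so that}\quad\beta_n=(\log(n+2))^\gamma. \tag{2.4}$$
Our main result is the following.

**Theorem 2.1** *Let $X$ be as in Assumption 2.1, and run the process (2.1) with the schedule (2.4).*

*a. Let $\alpha<\frac1{d+2}$ and $\gamma<1$. For every error function satisfying Assumption 2.1 and every initial distribution, $X_n$ converges in probability to the set of global minima of $U$.*

*b. If, in addition, $\alpha>\frac1{d+4}$ and $Q\neq\emptyset$, then $X_n$ converges to $Q$ almost surely.*

*c. Let $\alpha\ge\frac1{d+2}$ or $\gamma\ge1$, and let $X_1$ have distribution $\mu$. There is an error function satisfying Assumption 2.1, with $\mu(Q)>0$ and $U\le\frac12$, for which $\liminf U(X_n)>0$ with positive probability.*

Proposition 4.2 below supplies a rate. For instance, in case (b) with $X_1$ distributed according to $\mu$, it gives $\mathcal P(U(X_n)\ge\delta)=o(n^{\alpha(d+2)-1})$ for every $\delta>0$.

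The second theorem concerns a constant step and an arbitrary compact state space. Parts (a) and (b) imply the two parts of Mendelson's theorem.

**Theorem 2.2** *Let $\lambda_n=\lambda>0$, let $(T_n)$ be any positive sequence, and assume that $\nu(C_x\Delta C_y)\to0$ as $y\to x$, for every $x$.*

*a. Almost every orbit has a limit point $x$ such that $U(x)\le U(y)$ whenever $\rho(x,y)<\lambda$.*

*b. If $\lambda\ge\operatorname{diam}X$ and $\mu(Q)>0$, then almost every orbit is absorbed in $Q$ in finite time, and $\sum_n\mathbb E\,U(X_n)\le1/\mu(Q)$.*

*c. Let $X$ be connected and covered by $m$ open balls of radius $\lambda/8$. Suppose that $Q\ne\emptyset$ and $\mu(Q\cap B_r(z))>0$ for all $z\in Q$ and $r>0$. If $(T_n)$ is nonincreasing and $\sum e^{-m/T_n}=\infty$, then almost every orbit is absorbed in $Q$ in finite time.*

## 2.1 Example: the Perceptron

Let $X=V=S^d$, let the student $x$ answer $\operatorname{sign}\langle x,v\rangle$, and let $\nu$ have a bounded density. Two students disagree on a set of uniform measure $\rho(x,y)/\pi$, so Assumption 2.1 holds on the whole sphere for any teacher. If the teacher is itself a Perceptron $z$, Theorem 2.1.b applies.

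Decreasing the step is essential here. Take $\nu$ uniform, so that $Q=\{z\}$. Fix any constant $\lambda$ and any temperatures, and put $B=B_{\min(\lambda/2,1)}(z)$. The map $y\mapsto2\langle y,z\rangle z-y$ preserves $B$ and $\mu$. For $y\in B$, almost every input is answered correctly by $y$ or by its image. Hence $\int k_n(x,y)d\mu(y)\ge U(x)\mu(B)/2$ for $x\in B$.

An orbit at $x\in B\setminus\{z\}$ therefore moves eventually, and by (2.3) its new position has density at most $2/\mu(B)$. This position is almost surely not $z$, and with probability at least $1/2$ it lies outside a fixed neighborhood of $z$. Thus, with a constant step and $X_1\ne z$, almost no orbit converges to $Q$.

## 2.2 Example: Lipschitz losses and multilayer networks

Let $\ell:X\times V\to[0,1]$ satisfy $\int|\ell(x,v)-\ell(y,v)|d\nu(v)\le L\rho(x,y)$. Attach to each input an independent uniform threshold $t\in[0,1]$, and put $\mathcal E(x,(v,t))=\chi_{\{t<\ell(x,v)\}}$. Then Assumption 2.1 holds and $U(x)=\int\ell(x,v)d\nu(v)$.

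For example, let $M_x$ be a network of any depth with Lipschitz activations, bounded inputs and weights $x$ in a box, and let $\ell(x,v)=\min(1,|M_x(v)-f(v)|)$. If the target $f$ is represented by some $x$ in the box, then under the schedules of Theorem 2.1.b the orbits converge almost surely to the set of weights which represent $f$ $\nu$-almost everywhere.

## 2.3 Example: a noisy teacher

Suppose that the teacher's verdict on an input is reversed with probability $p<1/2$, as in Section 3 of Mendelson (2001). The resulting process is (2.1) for the error function $|\mathcal E(x,v)-\xi|$, where the independent Bernoulli$(p)$ variable $\xi$ is regarded as part of the input. The quantity $\nu(C_x\Delta C_y)$ is unchanged, and the global error becomes $p+(1-2p)U$. So Theorem 2.1.a gives convergence in probability to the global minima of the noiseless error, with a schedule independent of $p$.

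# 3 An example of a trapped process

Here we prove Theorem 2.1.c. We use the elementary geometric estimates of Lemma 4.1 below.

Fix $z\in X$ and $r\le1/4$ such that some point of $X$ satisfies $|x-z|>3r$. Let $\varepsilon\in(0,1)$ be a small constant, to be chosen, and put $\tau=\frac12r^2e^{-2/\varepsilon}$. Choose a Lipschitz function $U:X\to[0,\frac12]$ with
$$U(x)=\tau+|x-z|^2\ \text{ if }|x-z|\le2r,\qquad U(x)=0\ \text{ if }|x-z|\ge3r .$$
Let $\nu$ be uniform on $V=[0,1]$ and $\mathcal E(x,v)=\chi_{\{v<U(x)\}}$. Then Assumption 2.1 holds, $\mu(Q)>0$, $c_n\ge\frac12$, and $\nu(C_y\setminus C_x)=(U(x)-U(y))_+$. Set
$$W=\{x:\tau+|x-z|^2<r^2\},\qquad f_n(x)=\Big(\frac{\tau+|x-z|^2}{r^2}\Big)^{\varepsilon\beta_n}.$$

**Lemma 3.1** *If $\varepsilon$ is small enough, then for all large $n$,*
$$P_nf_n-f_n\le C\beta_ne^{-2\beta_n}\lambda_n^{d+2}\quad\text{on }W .$$

**Proof:** Fix $x\in W$ and write $\lambda=\lambda_n$, $m=\varepsilon\beta_n$, $u=|x-z|$ and $\Delta(y)=U(y)-U(x)$. On $B_\lambda(x)$ we have $|\Delta|\le\lambda(2u+\lambda)$, so $m|\Delta|/U(x)\to0$ uniformly. Expanding $f_n(y)/f_n(x)=(1+\Delta/U(x))^m$ and using (2.2), we get for large $n$
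$$c_n(x)\frac{P_nf_n(x)-f_n(x)}{f_n(x)}\le\varepsilon\int\Delta+\frac{C\varepsilon m}{U(x)}\int\Delta^2-\frac m{2U(x)}\int\Delta_-^2. \tag{3.1}$$
Here the integrals are over $B_\lambda(x)$, $\Delta_-=\max(-\Delta,0)$, and $C$ is absolute. The first integral is at most $C\lambda^{d+2}$ by Lemma 4.1.

Suppose that $u\ge\sqrt\tau$. Let $x'$ be the point at distance $\lambda/2$ from $x$ on the geodesic to $z$. On $B_{\lambda/8}(x')$ we have $\Delta\le-u\lambda/4$. Hence $\int\Delta_-^2$ and $\int\Delta^2$ are both comparable to $u^2\lambda^{d+2}$, with constants depending only on $X$. Choose $\varepsilon$ so that the second term of (3.1) is at most half the absolute value of the third. Since $U(x)\le2u^2$, the right side of (3.1) is then at most $\lambda^{d+2}(C-m/C)$, which is negative for large $n$.

If $u<\sqrt\tau$, the right side of (3.1) is at most $Cm\lambda^{d+2}$, and $f_n(x)\le(2\tau/r^2)^m=e^{-2\beta_n}$. ∎

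**Proof of Theorem 2.1.c:** If $\gamma\ge1$ or $\alpha(d+2)\ge1$, then $\sum\beta_ne^{-2\beta_n}\lambda_n^{d+2}<\infty$. The functions $\min(1,f_n)$ are nonincreasing in $n$ and equal $1$ off $W$. Apply optional stopping to $\min(1,f_n(X_n))$. An orbit with $|X_N-z|<\sqrt\tau$ leaves $W$ after time $N$ with probability at most
$$e^{-2\beta_N}+C\sum_{n\ge N}\beta_ne^{-2\beta_n}\lambda_n^{d+2},$$
which is less than $1$ for large $N$. The event $|X_N-z|<\sqrt\tau$ has positive probability, since the orbit can start in this set and stay at its initial point until time $N$. Finally, $U\ge\tau$ on $W$. ∎

# 4 Proofs of the convergence results

The process is not reversible. However, the identity in (2.3) makes it nearly reversible with respect to the density $c_nU^{-\beta_n}$, except very close to $Q$. We take a small multiple of this density as a barrier and estimate only the part of the density of $X_n$ which exceeds it. Near $Q$ the barrier is so high that it is never exceeded, so that region drops out of the computation.

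Until the proof of Theorem 2.2, Assumption 2.1 is in force. We begin with the geometry.

**Lemma 4.1** *Let $0<\lambda\le r\le2\operatorname{diam}X$ and $x,z\in X$. With constants depending only on $X$:*

*1. $C^{-1}r^d\le\mu(B_r(x))\le Cr^d$ and $\mu(B_r(x)\setminus B_\lambda(x))\le Cr^{d-1}(r-\lambda)$.*

*2. For $B=B_r(z)$ and bounded measurable $g$,*
$$\frac1{\mu(B)}\int_B(g-g_B)^2\le\frac{Cr^{2-d}}{\lambda^{d+2}}\iint_{x,y\in2B,\ \rho(x,y)\le\lambda}(g(x)-g(y))^2 .$$

*3. $\int_{B_\lambda(x)}(|y-z|^2-|x-z|^2)\,d\mu(y)\le C\lambda^{d+2}$.*

**Proof:** For a convex body, the lower bound in part 1 follows by shrinking $X$ towards $x$. The other bounds in part 1 follow from polar coordinates.

For part 2, let $m=\lceil2r/\lambda\rceil$. Divide the geodesic from $x\in B$ to $y\in B$ into $m$ equal pieces by points $x_0,\dots,x_m$. These lie in $2B$, and consecutive points are within distance $\lambda$.

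The image of $\mu\times\mu$ under $(x,y)\mapsto(x_i,x_{i+1})$ is at most $m^d\,\mu\times\mu$. In the convex case the map is linear with determinant $m^{-d}$. On the sphere, describe a pair by its initial unit tangent vector $\xi$ and its distance $l$. Then $\mu\times\mu$ is proportional to $\sin^{d-1}l\,dl\,d\xi$, the geodesic flow preserves $d\xi$, and $\sin l\le m\sin(l/m)$.

By the Cauchy–Schwarz inequality, $\iint_{B\times B}(g(x)-g(y))^2$ is thus at most $m^{d+2}$ times the double integral in the statement. Divide by $2\mu(B)^2$.

For part 3 on the sphere, the integrand is $2\langle x-y,z\rangle$. By symmetry, $\int_{B_\lambda(x)}(x-y)d\mu(y)$ is a multiple of $x$ of length at most $C\lambda^{d+2}$. On a convex body, the vector field $(\lambda^2-|y-x|^2)_+(y-z)$ has nonnegative outward flux through $\partial X$. The divergence theorem gives
$$2\int_{B_\lambda(x)}\langle y-x,y-z\rangle\,d\mu(y)\le d\lambda^2\mu(B_\lambda(x)),$$
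and $|y-z|^2-|x-z|^2\le2\langle y-x,y-z\rangle$. ∎

The main estimate is as follows.

**Proposition 4.2** *Let $\alpha<\frac1{d+2}$ and $\gamma<1$, and start the process at some time from a bounded density. Let*
$$U_*<\theta<1,\qquad 0\le s\le1-\alpha(d+2),\qquad s<2\alpha,$$
*with $s=0$ if $U_*>0$. Then for all large $n$ and all $0<\delta\le1$,*
$$\mathcal P(U(X_n)\ge\delta)\le Cn^{-s}(\theta/\delta)^{\beta_n}.$$

The next three lemmas are stated under these hypotheses and for large $n$. Let $p_n$ be the density of $X_n$, and put
$$\kappa_n=n^{-s}\theta^{\beta_n},\qquad w_n=\kappa_nU^{-\beta_n},\qquad b_n=c_nw_n,\qquad a_n=\frac{\kappa_n}{\beta_n}U^{1-\beta_n},$$
$$\eta_n=\tfrac12n^{-5/\beta_n},\qquad \zeta_n=\beta_n\lambda_n/\eta_n .$$
The barrier is $b_n$. On $Q$ the functions $w_n,b_n,a_n$ are infinite, and we use the convention $\infty\cdot0=0$. Since $0<\gamma<1$, we have $\log\log n=o(\beta_n)$ and $\beta_n=o(\log n)$. Consequently
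$$K^{\beta_n}=n^{o(1)}\ \text{ for fixed }K>0,\qquad \eta_n\to0,\qquad\zeta_n=n^{-\alpha+o(1)},\qquad\kappa_n\ge n^{-2}.$$
The failure of reversibility is measured by
$$A_n(x,y)=w_n(x)k_n(x,y)-w_n(y)k_n(y,x).$$

**Lemma 4.3**

*1. $p_n\le Cn^2$ and $b_n\ge n^{-3}$ everywhere. On $\{U\le2\eta_n\}$, both $p_n$ and $p_{n+1}$ are at most $b_n$.*

*2. $b_n\le(1+C\beta_n/n)\,b_{n+1}$.*

*3. If $U(x)\ge\eta_n/2$ and $\rho(x,y)\le\lambda_n$, then $w_n(y)/w_n(x)$ and $a_n(y)/a_n(x)$ lie in $[\frac12,2]$, and $|A_n(x,y)|\le C\zeta_n^2a_n(x)$.*

**Proof:** By (2.3),
$$c_n\ge1-U+\frac{U\lambda_n^d}{C\beta_n}. \tag{4.1}$$
Since $\alpha d<1$, this gives $c_n\ge1/n$ and $k_n(x,y)/c_n(x)\le n$. Hence $b_n\ge n^{-3}$ and $p_{n+1}\le p_n+n$. The finitely many earlier steps also preserve boundedness, so $p_n\le Cn^2$. On $\{U\le2\eta_n\}$ we have $c_n\ge\frac12$ and $w_n\ge\kappa_nn^5\ge n^3$. This proves part 1.

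For part 2, note that $0\le\beta_{n+1}-\beta_n\le1/n$. So $U^{-\beta_n}$ is nondecreasing in $n$, and $\kappa_n\le(1+C/n)\kappa_{n+1}$. The difference $k_n(x,\cdot)-k_{n+1}(x,\cdot)$ is at most $U(x)/n$ on $B_{\lambda_{n+1}}(x)$. It is at most $U(x)$ on the rest of $B_{\lambda_n}(x)$, which has measure at most $C\lambda_n^d/n$. Thus $c_n-c_{n+1}\le CU\lambda_n^d/n\le C\beta_nc_{n+1}/n$, by (4.1).

For part 3, write $U(y)=(1+t)U(x)$, so that $\beta_nt=O(\zeta_n)$. Then
$$w_n(y)=w_n(x)\big(1-\beta_nt+O(\zeta_n^2)\big),$$
and the bounds on the ratios follow. By (2.2) and Assumption 2.1, $k_n(x,y)=\beta_n^{-1}U(x)(1+O(\zeta_n))$. By (2.3),
$$k_n(y,x)=k_n(x,y)+tU(x)=k_n(x,y)\big(1+\beta_nt+O(\zeta_n^2)\big).$$
In the product of the last two displays the first order terms cancel. ∎

Define the quadratic form
$$D_n(g)=\iint_{\rho(x,y)\le\lambda_n}a_n(x)(g(x)-g(y))^2 .$$
The next lemma bounds the time for which mass can remain above the barrier. It uses no information on the local minima of $U$.

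**Lemma 4.4** *There are numbers $\Gamma_n\le\lambda_n^{-d-2}\big(n^{o(1)}+n^s2^{-\beta_n}\big)$ with the following property. Let $g$ be bounded and vanish on $\{U\le2\eta_n\}$, and suppose that $S=\{g\ne0\}$ satisfies $\int_Sb_n\le1$. Then*
$$\int_Sw_n\le C\qquad\text{and}\qquad\int w_ng^2\le\Gamma_nD_n(g).$$

**Proof:** We omit the index $n$ and write $D=D(g)$. On $\{U\ge\theta\}$ we have $w\le1$, and on $\{U<\theta\}$ we have $w\le b/(1-\theta)$. This gives the first assertion.

*The case $U_*>0$.* Here $s=0$. Fix $\theta'\in(U_*,\theta)$. On the nonempty open set $\{U<\theta'\}$ the barrier tends uniformly to infinity, so $\mu(X\setminus S)\ge1/C$. Use Lemma 4.1 with $B=X$, together with $a\ge\kappa/\beta$:
$$\int g^2\le C\iint(g(x)-g(y))^2\le C\lambda^{-d-2}\beta\kappa^{-1}D .$$
Since $w\le\kappa U_*^{-\beta}$, we may take $\Gamma=C\beta U_*^{-\beta}\lambda^{-d-2}=n^{o(1)}\lambda^{-d-2}$.

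*The case $U_*=0$.* For $x$ with $U(x)\ge2\eta$ put $r(x)=U(x)/(L\beta)$, so that $\lambda\le r(x)\le\rho(x,Q)$. By the $5r$-covering lemma, $\{U\ge2\eta\}$ is covered by balls $B_i=B_{r_i}(x_i)$, with $U(x_i)\ge2\eta$ and $r_i=r(x_i)$, such that the balls $B_{r_i/5}(x_i)$ are disjoint.

On $2B_i$ we have $|U/U(x_i)-1|\le2/\beta$. Hence $w$ and $a$ vary by bounded factors on $2B_i$. Moreover, the balls $2B_i$ containing a given point have comparable radii, so by volume comparison there are at most $C$ of them. Now
$$\int wg^2\le2\sum_i\int_{B_i}w\,(g-g_{B_i})^2+2\sum_ig_{B_i}^2\int_{S\cap B_i}w. \tag{4.2}$$
We have $r_i^2w(x_i)/a(x_i)=U(x_i)/(L^2\beta)\le1$. By Lemma 4.1 and the bounded overlap, the first sum is at most $C\lambda^{-d-2}D$.

To estimate $g_{B_i}$, let $z\in Q$ be nearest to $x_i$, and put $R=\rho(x_i,z)$ and $H_i=\min(1,5LR)$. Let $B$ be any of the balls
$$B_t(x_i),\quad r_i\le t\le2R,\qquad\text{or}\qquad B_t(z),\quad\lambda\le t\le R .$$
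On $2B$ we have both $U\le3L\beta t$ and $U\le H_i$. Therefore
$$\frac1a=\frac{\beta U^{\beta-1}}{\kappa}\le Ct^dM_i\ \text{ on }2B,\qquad\text{where }M_i=\beta^{d+1}H_i^{\beta-d-1}\kappa^{-1}.$$
Lemma 4.1 now gives
$$\frac1{\mu(B)}\int_B(g-g_B)^2\le Ct^2M_i\lambda^{-d-2}D .$$
It follows that $|g_{B'}-g_B|\le Ct(M_i\lambda^{-d-2}D)^{1/2}$ for every ball $B'\subset B$ of radius at least $t/2$.

Pass from $B_i$ to $B_{2R}(x_i)$ by doubling the radius, the last factor being at most $2$. Then pass to $B_R(z)\subset B_{2R}(x_i)$, and from there to $B_\lambda(z)$ by halving the radius. The radii used have sum at most $CR$. Also $g=0$ on $B_\lambda(z)$, because $L\lambda\le2\eta$. Thus
$$g_{B_i}^2\le CM_i\lambda^{-d-2}D .$$

Split the second sum in (4.2) according to the size of $H_i$. Since $\int_Sw\le C$, the indices with $H_i\le\theta/4$ contribute at most
$$C\beta^{d+1}(\theta/4)^{\beta-d-1}n^s\theta^{-\beta}\lambda^{-d-2}D\le n^s2^{-\beta}\lambda^{-d-2}D .$$
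For the other indices $\rho(x_i,Q)>\theta/(20L)$, so by compactness $U(x_i)\ge u_0$ for some $u_0>0$ independent of $n$. Then $w\le C\kappa u_0^{-\beta}$ on $B_i$. As $\sum\mu(B_i)\le C$, these indices contribute at most $C\beta^{d+1}u_0^{-\beta}\lambda^{-d-2}D=n^{o(1)}\lambda^{-d-2}D$. ∎

We turn to the effect of one learning step. For $q\ge1$ put $G(t)=(t^q-1)_+$, and set
$$g_n=G(p_n/b_n),\quad\tilde g_n=G(p_{n+1}/b_n),\qquad F_n=\int b_ng_n^2,\quad\tilde F_n=\int b_n\tilde g_n^2 .$$
By Lemma 4.3, $g_n$ and $\tilde g_n$ are bounded and vanish on $\{U\le2\eta_n\}$. On $S=\{\tilde g_n\neq0\}$ we have $b_n<p_{n+1}$, so $\int_Sb_n\le1$ and Lemma 4.4 applies to $\tilde g_n$.

**Lemma 4.5** *For large $n$, uniformly in $q\ge 1$,*
$$\tilde F_n+C^{-1}D_n(\tilde g_n)\le F_n+Cq^2\zeta_n^4\lambda_n^d\big(\Gamma_nD_n(\tilde g_n)+1\big).$$

**Proof:** Omit the index $n$, and write $h=p_n/b$, $\tilde h=p_{n+1}/b$ and $D=D(\tilde g)$. Let $\Psi=G^2$ and
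$$\Theta(t)=t\Psi'(t)-\Psi(t)=(2q-1)G(t)^2+2qG(t).$$
Since $G$ is convex and nonnegative, $\Psi'(t)(u-t)\le2G(t)(G(u)-G(t))$. Equivalently,
$$\Psi(u)\ge\Psi(t)+\Psi'(t)(u-t)+(G(u)-G(t))^2. \tag{4.3}$$

For $y$ with $U(y)>\eta$ define the finite measure
$$m_y(dx)=(1-U(y))w(y)\,\delta_y(dx)+w(x)k(x,y)\,\mu(dx).$$
By (2.1) and the definition of $c_n$,
$$\int h\,dm_y=p_{n+1}(y)=b(y)\tilde h(y),\qquad m_y(X)=b(y)+\int A(x,y)\,d\mu(x).$$
Integrate (4.3) with respect to $m_y$, taking $u=h(x)$ and $t=\tilde h(y)$. This gives
$$b(y)\tilde g(y)^2+\int(g(x)-\tilde g(y))^2dm_y(x)\le\int g^2dm_y+\Theta(\tilde h(y))\int A(x,y)\,d\mu(x).$$
Now integrate over $\{y:U(y)>\eta\}$. The first term on the right contributes at most $\int c_nwg^2=F$. Since $w(x)k(x,y)\ge a(x)$ for $\rho(x,y)\le\lambda$, we obtain
$$\tilde F+I\le F+J, \tag{4.4}$$
where
$$I=\iint_{U(y)>\eta,\ \rho(x,y)\le\lambda}a(x)(g(x)-\tilde g(y))^2,\qquad J=\iint_{U(y)>\eta}A(x,y)\,\Theta(\tilde h(y)).$$
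A pair $(x,y)$ which contributes to $D$ or to $J$ has $\rho(x,y)\le\lambda$ and one point in $\{U>2\eta\}$. As $L\lambda=o(\eta)$, both of its points lie in $\{U>\eta\}$.

For such a pair, $B_\lambda(x)\cap B_\lambda(y)$ contains the ball of radius $\lambda/2$ about the midpoint, so it has measure at least $\lambda^d/C$. For $z$ in this intersection, Lemma 4.3 gives
$$a(x)(\tilde g(x)-\tilde g(y))^2\le4a(z)\big[(g(z)-\tilde g(x))^2+(g(z)-\tilde g(y))^2\big].$$
Average over $z$ and integrate over the pair. In each term the free variable ranges over a set of measure at most $C\lambda^d$. Hence $D\le CI$.

Since $A$ is antisymmetric,
$$J=\tfrac12\iint_{U(x),U(y)>\eta}A(x,y)\big(\Theta(\tilde h(y))-\Theta(\tilde h(x))\big).$$
Put $\hat g=\tilde g+\chi_S$. The formula for $\Theta$ shows that
$$|\Theta(\tilde h(y))-\Theta(\tilde h(x))|\le2q\,|\tilde g(y)-\tilde g(x)|\,(\hat g(x)+\hat g(y)).$$
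Use Lemma 4.3, the Cauchy–Schwarz inequality, the bound $a\le w$, and then Lemma 4.4:
$$|J|\le Cq\zeta^2D^{1/2}\Big(\lambda^d\int w\hat g^2\Big)^{1/2}\le Cq\zeta^2I^{1/2}\big(\lambda^d(\Gamma D+1)\big)^{1/2}\le\tfrac12I+Cq^2\zeta^4\lambda^d(\Gamma D+1).$$
Substitute this in (4.4) and use $D\le CI$ once more. ∎

**Proof of Proposition 4.2:** Let $N$ be large, take $q=\log N$, and consider the times $N/2\le n\le N$. Put $\Gamma=1+\max_{N/2\le n\le N}\Gamma_n$. The two restrictions on $s$ give, respectively,
$$\Gamma\le\frac N{\log^3N},\qquad q^2\zeta_n^4\lambda_n^d\,\Gamma\le N^{s-2\alpha+o(1)}\to0. \tag{4.5}$$
So Lemma 4.5 yields $\tilde F_n+C^{-1}D_n(\tilde g_n)\le F_n+1/\Gamma$. Since $b_n\le w_n$, Lemma 4.4 gives $\tilde F_n\le\Gamma D_n(\tilde g_n)$. Therefore
$$\tilde F_n\le\Big(1-\frac1{C\Gamma}\Big)F_n+\frac1\Gamma .$$

Next we replace $b_n$ by $b_{n+1}$. Let $\sigma=1+C\beta_n/n$ be the factor from Lemma 4.3, and put $\omega=\sigma^q-1$. Then $\omega\le C(\log N)^2/N=o(1/\Gamma)$. The function $b\mapsto b\Psi(p/b)$ has derivative $-\Theta(p/b)\le0$, so
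$$F_{n+1}\le\int b_n\,G(\sigma p_{n+1}/b_n)^2 .$$
We have $G(\sigma t)\le(1+\omega)G(t)+\omega\chi_{\{\sigma t>1\}}$, and hence
$$G(\sigma t)^2\le(1+C\omega)G(t)^2+C\omega\chi_{\{\sigma t>1\}} .$$
The integral of $b_n$ over $\{\sigma p_{n+1}>b_n\}$ is at most $\sigma$. Thus $F_{n+1}\le(1+C\omega)\tilde F_n+C\omega$, and so
$$F_{n+1}\le\Big(1-\frac1{C\Gamma}\Big)F_n+\frac C\Gamma .$$

By Lemma 4.3, $p_n/b_n\le Cn^5$. So at the beginning of the time interval,
$$F_n\le\int p_n(p_n/b_n)^{2q-1}\le\exp(C\log^2N).$$
By (4.5), iterating the recursion up to time $N$ multiplies this by at most $\exp(-C^{-1}\log^3N)$. We conclude that $F_N\le C$.

Finally, let $t=\kappa_N\delta^{-\beta_N}$. Then $t\ge N^{-2}$, and we may assume that $t\le1$. We have $b_N\le t$ on $\{U\ge\delta\}$, and $(p_N/b_N)^{2q}\le2+2g_N^2$. By Hölder's inequality,
$$\int_{\{U\ge\delta\}}p_N\le t^{1-\frac1{2q}}(2t+2F_N)^{\frac1{2q}}\le Ct,$$
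because $t^{-1/(2q)}\le N^{1/\log N}=e$. ∎

**Proof of Theorem 2.1.a and b:** An orbit starting in $Q$ stays there. An orbit at $x\notin Q$ moves at time $n$ with probability at least $U(x)\lambda_n^d/(C\beta_n)$. These numbers are not summable, so the orbit moves eventually. Given the initial point and the time of the first move, the new position has a bounded density. It therefore suffices to treat a process started at some time from a bounded density.

Part (a) is trivial if $U_*=1$. Otherwise, apply Proposition 4.2 with $s=0$ and $U_*<\theta<\delta\le1$. It shows that $U(X_n)\to U_*$ in probability, and (a) follows by compactness.

In part (b), the condition $\alpha>1/(d+4)$ permits the choice $s=1-\alpha(d+2)$. Taking $\theta=\delta/2$, we obtain for every $0<\delta\le1$
$$\sum_n\lambda_n^{d+2}\,\mathcal P(U(X_n)\ge\delta)\le C\sum_n\frac{2^{-\beta_n}}n<\infty. \tag{4.6}$$

Let $\psi(x)=\min_{z\in Q}|x-z|^2$, and let $t>0$ be so small that $U\le\frac12$ on $\{\psi\le3t\}$. Choose $\delta\in(0,1]$ with $U\ge\delta$ on $\{\psi\ge t/2\}$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $[0,t]$ and to $1$ on $[2t,\infty)$, and put $f=\varphi\circ\psi$. We claim that for large $n$,
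$$P_nf-f\le C\lambda_n^{d+2}\chi_{\{U\ge\delta\}}. \tag{4.7}$$

Unless $t/2\le\psi(x)\le3t$, the function $f$ is constant on $B_{\lambda_n}(x)$ and there is nothing to prove. In the remaining case $U(x)\ge\delta$ and $c_n(x)\ge\frac12$. By (2.2), $k_n(x,y)=U(x)/\beta_n+O(\lambda_n)$ on $B_{\lambda_n}(x)$. As $f$ is Lipschitz, the term $O(\lambda_n)$ contributes $O(\lambda_n^{d+2})$ to $P_nf(x)-f(x)$. If $z\in Q$ is nearest to $x$, then for $y\in B_{\lambda_n}(x)$,
$$f(y)-f(x)\le\varphi(|y-z|^2)-\varphi(|x-z|^2)\le\varphi'(\psi(x))\big(|y-z|^2-|x-z|^2\big)+C\lambda_n^2 .$$
Part 3 of Lemma 4.1 now bounds the contribution of the term $U(x)/\beta_n$, and (4.7) follows.

By (4.6) and (4.7), from some time on
$$f(X_n)-C\sum_{j<n}\lambda_j^{d+2}\chi_{\{U(X_j)\ge\delta\}}$$
is a supermartingale bounded in $L_1$, and the sum converges almost surely. Hence $f(X_n)$ converges almost surely. By part (a) the limit is $0$, so almost surely $\psi(X_n)<2t$ for all large $n$. Let $t\to0$ along a sequence. ∎

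It remains to treat the constant step. We use Lévy's form of the Borel–Cantelli lemma: if events $E_n$ are adapted to a filtration $(\mathcal F_n)$, then almost surely infinitely many of them occur exactly when $\sum\mathcal P(E_{n+1}\mid\mathcal F_n)=\infty$.

**Proof of Theorem 2.2:** The function $U$ is continuous. For (a), fix a countable base of nonempty open sets. Call a pair $(O,O')$ of basic sets *descending* if $\sup_{O'}U<\inf_OU$ and $\rho\le\lambda$ on $O\times O'$. For such a pair and $x\in O$, (2.3) and $c_n\le1$ give
$$P_n(x,O')\ge\big(\inf_OU-\sup_{O'}U\big)\mu(O')>0 .$$
So almost surely, for every descending pair, infinitely many visits to $O$ imply infinitely many visits to $O'$.

Take such an orbit and a limit point $x$ with $U(x)=\liminf U(X_n)$. If $\rho(x,y)<\lambda$ and $U(y)<U(x)$, there is a descending pair with $x\in O$ and $y\in O'$. Then $\liminf U(X_n)\le\sup_{O'}U<U(x)$, a contradiction.

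In case (b) put $W=X$ and $\sigma=\mu(Q)$. In case (c) put $W=\{x:\rho(x,Q)\le\lambda/2\}$. Cover $Q$ by finitely many balls of radius $\lambda/4$ centered in $Q$, and let $\sigma>0$ be the least measure of their intersections with $Q$. In both cases $\mu(Q\cap B_\lambda(x))\ge\sigma$ for $x\in W$.

Since $k_n(x,y)=U(x)$ for $y\in Q\cap B_\lambda(x)$, we have $P_n(x,Q)\ge\sigma U(x)$ on $W$. An orbit enters $Q$ at most once, so
$$\sum_n\mathbb E\,\big[U(X_n)\chi_W(X_n)\big]\le1/\sigma. \tag{4.8}$$
The probability of leaving $x$ in one step is at most $U(x)$. By (4.8), almost every orbit therefore makes only finitely many moves from points of $W$. By (4.8) again, it does not rest forever at a point of $W\setminus Q$. Thus almost every orbit which visits $W$ infinitely often is absorbed in $Q$. This proves (b).

In case (c), $U\ge\delta>0$ off $W$. So from $x\notin W$ the transition density on $B_\lambda(x)$ is at least $\delta e^{-1/T_n}$. Since $X$ is connected, every ball of the given cover is joined to a ball meeting $Q$ by a chain of at most $m$ balls in which consecutive ones intersect. The last ball lies in $W$, and points of consecutive balls are within distance $\lambda$. Hence, from any state at time $n$, the probability of visiting $W$ by time $n+m-1$ is at least $C^{-1}e^{-m/T_{n+m}}$. By monotonicity $\sum_je^{-m/T_{jm}}=\infty$, so $W$ is almost surely visited infinitely often. ∎

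# 5 Discussion

The closest earlier results are those of Mendelson (2001), and we know of no later improvement for this process. Besides the theorem quoted in the introduction, he proved one result for decreasing steps and a noisy teacher (Theorem 3.1 there). It concerns the 0-temperature process, and requires $C_x=[0,f(x)]$ for a $C^2$ function $f$ with a unique critical point. Theorem 2.1 needs neither nested sets nor any assumption on critical points, at the price of slow cooling. Mendelson and Nelken (2001) give conditions under which learning processes visit a target set infinitely often. Example 2.1 shows the obstacle to passing from recurrence to convergence when the target has measure zero.

Kim and Sompolinsky (1998) argued that for small steps their algorithm approaches a Gibbs distribution with energy $U$. For the process (2.1) the corresponding weight is $U^{-\beta}=\exp(-e^{1/T}\log U)$. The effective energy is thus $\log U$, and the effective temperature is $e^{-1/T}$. This explains why the logarithmic cooling of simulated annealing (Geman and Geman (1984), Hajek (1988), Gelfand and Mitter (1993)) becomes doubly logarithmic in (2.4). It also explains part (b) of Theorem 2.1, since the correct states lie at the bottom of an infinitely deep well.

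A negative power of the loss also appears as an invariant density of diffusions whose variance is proportional to the loss (Wojtowytsch (2021)). Miclo (2023) and Benaïm and Miclo (2024) proved almost sure convergence of such diffusions to the zeros of a smooth function with nondegenerate global minima. Engquist, Ren and Yang (2022) obtained algebraic rates in probability for a gradient scheme with state-dependent noise, assuming a unique minimizer near which the function is strongly convex.

These works use gradients and concern other processes, and under their hypotheses they give sharper rates. Their local analysis at the minimum is not available here, since $Q$ may be any nonempty closed set and may be surrounded by arbitrarily deep traps. Lemma 4.4 takes its place.

Several ideas in the proofs are classical. Following an $L_q$ norm of the density relative to a changing equilibrium, with the help of a functional inequality, is the approach of Holley and Stroock (1988). Measuring only the excess over a level is the truncation method of De Giorgi and Stampacchia, and chaining over dyadic balls is a standard use of the Poincaré inequality. The lower bound in the proof of Theorem 2.2.c is of the kind used by Geman and Geman (1984), and the use of Lévy's lemma parallels Mendelson's recurrence argument.

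# 6 Concluding remarks

Within the family (2.4), Theorem 2.1 identifies exactly the schedules which guarantee convergence in probability. For almost sure convergence with $Q\ne\emptyset$, it leaves open the range $\alpha\le1/(d+4)$, $\gamma<1$. The restriction enters only through (4.5), where the error caused by non-reversibility has to be smaller than the rate $1/\Gamma$. We also make no claim of almost sure convergence when $U_*>0$.

Positive temperature is essential to our argument, so Mendelson's question about the 0-temperature process with a general error function remains open. Finally, the Lipschitz condition controls both the defect of reversibility and the drift in (4.7). We do not know whether continuity of $\nu(C_x\Delta C_y)$ would suffice for some other schedule.

## References

**Benaïm, M., Miclo, L. (2024)** The asymptotic behavior of fraudulent algorithms, arXiv:2401.12605

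**Engquist, B., Ren, K., Yang, Y. (2022)** An algebraically converging stochastic gradient descent algorithm for global optimization, arXiv:2204.05923

**Gelfand, S.B., Mitter, S.K. (1993)** Metropolis-type annealing algorithms for global optimization in $\mathbb R^d$, SIAM Journal on Control and Optimization, 31, 111-131

**Geman, S., Geman, D. (1984)** Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, IEEE Transactions on Pattern Analysis and Machine Intelligence, 6, 721-741

**Hajek, B. (1988)** Cooling schedules for optimal annealing, Mathematics of Operations Research, 13, 311-329

**Holley, R., Stroock, D. (1988)** Simulated annealing via Sobolev inequalities, Communications in Mathematical Physics, 115, 553-569

**Kim, J.W., Sompolinsky, H. (1996)** On-line Gibbs learning, Physical Review Letters, 76, 3021-3024

**Kim, J.W., Sompolinsky, H. (1998)** On-line Gibbs learning I, Physical Review E, 58, 2335-2347

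**Mendelson, S. (2001)** A new on-line learning model, Neural Computation, 13, 935-957

**Mendelson, S., Nelken, I. (2001)** Recurrence methods in the analysis of learning processes, Neural Computation, 13, 1839-1861

**Miclo, L. (2023)** On the convergence of global-optimization fraudulent stochastic algorithms, Toulouse School of Economics Working Paper 1437

**Wojtowytsch, S. (2021)** Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis, arXiv:2106.02588
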